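\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithmic,algorithm}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Vor}{Vor}

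\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\title{A sharp threshold at $\sqrt2-1$ for the signs of local coordinate codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that, for every set of two or more landmarks, the largest $\ell_1$-norm of a local coordinate code with trade-off parameter $\lambda$ is exactly $\max\{1,(1-\lambda^2)/(2\lambda)\}$. Negative coefficients therefore occur if and only if $\lambda<\sqrt2-1$. Below this value, the worst-case number of sign patterns for $C$ landmarks in $\bbR^n$ rises from $\Theta(C^{\lceil n/2\rceil})$ to its square, and the code can be a discontinuous function of the sample.
\end{abstract}

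\section{The problem}
This report is about the signs of the minimizers of
\begin{align}\label{e:lcc}
\min_{\w} & \quad \Big\lVert\uu-\sum_{\vv\in V} w_\vv \vv\Big\rVert^2 + \lambda \sum_{\vv\in V} \norm{\uu-\vv}^2 \abs{w_\vv}, \\
\text{s.t.} & \quad \w^\top\1=1. \nonumber
\end{align}
Here $V\subset\bbR^n$ is a set of $C\ge2$ distinct \emph{landmarks}, $\uu\in\bbR^n$ is a \emph{sample}, and $\lambda>0$. This is the local coordinate coding (LCC) problem of \citet{Yu_09a}, in the form given by \citet{Wang15a}. We call any minimizer a \emph{code} of $\uu$. Codes exist: the objective is coercive when $\uu\notin V$, and when $\uu\in V$ the only code puts weight $1$ on $\uu$. A \emph{pattern} of $V$ is the sign vector, in $\{+,0,-\}^V$, of the code of some sample whose code is unique.

If we add the constraint $\w\ge\0$, the absolute values disappear and the solutions are described by the Delaunay triangulation of $V$ \citep{AbadieLHour21a,Mueller_24a}. We ask what the absolute values contribute. When does \eqref{e:lcc} use a negative coefficient, how large can the negative part be, and how many patterns does it create? The answers all change at one number,
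\[
\lambda_*=\sqrt2-1,
\]
which depends on neither the landmarks nor the dimension.

\begin{thm}\label{t:size}
For every $V$ and every $\lambda>0$, the maximum of $\norm{\w}_1$ over all codes of all samples is
\[
\max\left\{1,\ \frac{1-\lambda^2}{2\lambda}\right\}.
\]
In particular, all codes are nonnegative if and only if $\lambda\ge\lambda_*$.
\end{thm}

\begin{thm}\label{t:count}
Let $k=\lceil n/2\rceil$. The largest possible number of patterns of $C$ landmarks in $\bbR^n$ is
\[
\Theta(C^{k})\quad\text{if }\lambda\ge\lambda_*,\qquad\qquad \Theta(C^{2k})\quad\text{if }0<\lambda<\lambda_*,
\]
with constants that depend only on $n$. The lower bounds hold on an open set of landmark configurations, and each pattern counted in them occurs on an open set of samples.
\end{thm}

We say that $V$ is in \emph{general position} if, for each point of $\bbR^n$, the landmarks nearest to it are affinely independent. Almost every $V$ has this property.

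\begin{thm}\label{t:jump}
If $\lambda\ge\lambda_*$ and $V$ is in general position, the code is unique and is a continuous, piecewise affine function of $\uu$. If $0<\lambda<\lambda_*$ and $C\ge n+2$, there is a nonempty open set of landmark configurations for which no choice of codes is continuous in $\uu$.
\end{thm}

In the plane, for instance, the number of patterns is at most linear in $C$ for $\lambda=0.42$ and can be quadratic for $\lambda=0.41$. For odd $n$ and $\lambda<\lambda_*$, our construction makes a constant fraction of all $(n+1)$-element subsets of $V$ occur as supports, in spite of the locality penalty.

\begin{rmk}
The question is suggested by \citet{Wang15a}, who computes the proximal operator of a weighted $\ell_1$-norm under a sum constraint by scanning linearly many sign patterns, and proposes it as the inner step for solving \eqref{e:lcc}. Theorem~\ref{t:size} says when the signs in that step matter. For $\lambda\ge\lambda_*$ one may treat the penalty as linear and project onto the probability simplex \citep{WangCarreir13a}. For $\lambda<\lambda_*$ this replacement loses a solution for some sample, whatever the landmarks are. Theorem~\ref{t:count} gives the number of patterns of the outer problem.
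\end{rmk}

\begin{rmk}
\citet{YuZhang09a} noticed in experiments that LCC tends to return nonnegative coefficients, and left the merits of enforcing this to future work. The closest theory assumes $\w\ge\0$ from the start. \citet{AbadieLHour21a}, who use that problem as a synthetic control estimator, prove uniqueness, sparsity and a Delaunay property of its solution. \citet{Tasissa_23a} and \citet{Mueller_24a} prove Delaunay recovery results for its exact and penalized forms. \citet{Tian23a} allows negative weights in a variant with unsquared distances and a ridge term, and studies the bias of the estimator. Once Theorem~\ref{t:size} is proved, our statements for $\lambda\ge\lambda_*$ reduce to known Delaunay geometry. To our knowledge, Theorem~\ref{t:size} and the statements for $\lambda<\lambda_*$ are new.
\end{rmk}

\section{The solution}
Our starting point is the KKT system of \eqref{e:lcc}, which characterizes the codes because the problem is convex and its constraint is affine. Using the constraint, we write the Lagrangian as
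\[
\calL(\w,\alpha)=\lambda^2\norm{\p}^2+\lambda\sum_{\vv}\norm{\vv-\uu}^2\abs{w_\vv}-\lambda\alpha(\w^\top\1-1),
\qquad \p=\frac1\lambda\sum_\vv w_\vv(\vv-\uu).
\]
A feasible $\w$ is thus a code if and only if, for some $\alpha$,
\begin{equation}\label{e:sub}
\alpha-2\p^\top(\vv-\uu)\in\norm{\vv-\uu}^2\,\partial\abs{w_\vv}\qquad\text{for all }\vv\in V.
\end{equation}
Multiplying by $w_\vv$ and summing gives
\begin{equation}\label{e:alpha}
\alpha=2\lambda\norm{\p}^2+\sum_\vv\norm{\vv-\uu}^2\abs{w_\vv}.
\end{equation}
All codes of $\uu$ have the same $\p$, by strict convexity of $\norm{\p}^2$. They then have the same penalty, and by \eqref{e:alpha} the same $\alpha$.

Define two functions of $\x\in\bbR^n$ by
\[
g_\pm(\x)=\norm{\x-\uu}^2\pm\big(2\p^\top(\x-\uu)-\alpha\big)=\norm{\x-(\uu\mp\p)}^2-\big(\norm{\p}^2\pm\alpha\big).
\]
They satisfy
\begin{equation}\label{e:sum}
g_+(\x)+g_-(\x)=2\norm{\x-\uu}^2,
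\end{equation}
and \eqref{e:sub} becomes
\begin{subequations}\label{e:kkt}
\begin{align}
g_+(\vv)\ge0,\quad g_-(\vv)\ge0, &\qquad\text{for all }\vv\in V,\\
g_+(\vv)=0, &\qquad\text{if }w_\vv>0,\\
g_-(\vv)=0, &\qquad\text{if }w_\vv<0.
\end{align}
\end{subequations}
So a code comes with two open balls that contain no landmark, centered at $\uu-\p$ and $\uu+\p$. The positive coefficients sit on the boundary of the first and the negative ones on the boundary of the second. A ball may shrink to a point, and the second is absent when $\alpha>\norm{\p}^2$.

Call a code \emph{strict} if $g_+>0$ and $g_->0$ at every landmark outside its support.

\begin{lemma}\label{l:stable}
A strict code with affinely independent support is the only code of its sample. After any small enough change of $\uu$ and $V$, the code is still unique and has the same signs.
\end{lemma}
\begin{proof}
Let $T$ be the support and $\sigma_\vv$ the signs on it. Any other code has the same $(\p,\alpha)$, so it is supported in $T$ and has the same $\sum w_\vv\vv$. By affine independence it is the same code. Next, the coefficients on $T$, together with $\p$ and $\alpha$, solve the square linear system
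\[
\alpha-2\p^\top(\vv-\uu)=\sigma_\vv\norm{\vv-\uu}^2\ \ (\vv\in T),\qquad \sum_T w_\vv=1,\qquad \sum_T w_\vv(\vv-\uu)-\lambda\p=\0.
\]
In the homogeneous system, multiplying the first equations by $w_\vv$ and summing gives $\p=\0$. Then $\alpha=0$, and $\w=\0$ by affine independence. Hence the solution varies continuously with $\uu$ and $V$. The signs on $T$ and the strict inequalities off $T$ persist. On $T$, one of $g_\pm$ vanishes and the other is nonnegative by \eqref{e:sum}. The perturbed solution is therefore again a strict code with affinely independent support.
\end{proof}

\paragraph{The size of a code.}
The squared radii of the two balls add up to $2\norm{\p}^2$. This relation produces the threshold.

\begin{proof}[Proof of Theorem~\ref{t:size}]
Let $\w$ be a code with $L=\norm{\w}_1>1$. Its positive coefficients sum to $(L+1)/2$ and its negative ones to $-(L-1)/2$. Both $g_+$ and $g_-$ have zeros, so the radii $R_\pm=(\norm{\p}^2\pm\alpha)^{1/2}$ are real. Also $\p\neq\0$, since otherwise $\alpha=0$ and two different landmarks would equal $\uu$. By \eqref{e:kkt},
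\[
\pm\,\p^\top(\vv-\uu)=\pm\,\p^\top\big(\vv-(\uu\mp\p)\big)-\norm{\p}^2\le R_\pm\norm{\p}-\norm{\p}^2\qquad\text{if }\pm w_\vv>0.
\]
Multiply by $\abs{w_\vv}$, sum, and apply the Cauchy--Schwarz inequality with $R_+^2+R_-^2=2\norm{\p}^2$:
\[
\lambda\norm{\p}^2\le\Big(\frac{L+1}2R_++\frac{L-1}2R_-\Big)\norm{\p}-L\norm{\p}^2\le\big(\sqrt{L^2+1}-L\big)\norm{\p}^2.
\]
Thus $(\lambda+L)^2\le L^2+1$, that is, $L\le(1-\lambda^2)/(2\lambda)$. The right side exceeds $1$ exactly when $\lambda<\lambda_*$. Since every code has $\norm{\w}_1\ge1$, it remains to attain the bound for $\lambda<\lambda_*$.

Take two landmarks at maximum distance from each other. Codes are unchanged when $V$ and $\uu$ are translated and scaled together, so we may assume that these landmarks are $\0$ and a unit vector $\e$. Then $V$ lies in the slab $0\le\e^\top\x\le1$. Put
\[
t=\frac{1-2\lambda-\lambda^2}{4\lambda}>0,\qquad \uu=-\frac{1-\lambda}{2\lambda}\,\e,\qquad w_\0=1+t,\qquad w_\e=-t,
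\]
with all other coefficients zero. Direct substitution gives
\[
\p=\frac{1+\lambda^2}{4\lambda^2}\,\e,\qquad \uu-\p=-\frac{1+t}\lambda\,\e,\qquad \uu+\p=\Big(1+\frac t\lambda\Big)\e,\qquad \frac{(1+t)^2+t^2}{\lambda^2}=2\norm{\p}^2.
\]
By the last identity, a single $\alpha$ gives both $R_+=(1+t)/\lambda$ and $R_-=t/\lambda$. The two balls then lie on opposite sides of the slab and touch it at $\0$ and $\e$. So \eqref{e:kkt} holds, and $\norm{\w}_1=1+2t=(1-\lambda^2)/(2\lambda)$.
\end{proof}

The extremal sample lies outside $\conv V$. Adding distant landmarks puts it inside without affecting \eqref{e:kkt}, so no better bound holds for all $V$ even if the samples are restricted to $\conv V$.

\paragraph{The upper bounds.}
We use the standard lifting of spheres to hyperplanes \citep{EdelsbSeidel86a}. Let $P\subset\bbR^{n+1}$ be the convex hull of the points $(\vv,\norm{\vv}^2)$, $\vv\in V$. By the upper bound theorem \citep{McMull70a}, a polytope of dimension at most $n+1$ with $C$ vertices has $\calO(C^{\lfloor(n+1)/2\rfloor})=\calO(C^k)$ faces.

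The samples $\uu\in V$ give $C$ patterns. Let $\uu\notin V$ have a unique code, with positive support $F$, and let $Z=\{\vv\in V:g_+(\vv)=0\}\supseteq F$. By \eqref{e:sum}, no landmark of $Z$ has a negative coefficient. Let $Z'$ be the vertex set of the smallest face of $\conv Z$ that contains the point $\sum_Fw_\vv\vv/\sum_Fw_\vv$. This point is a convex combination of $Z'$ with positive weights. We may therefore redistribute the positive coefficients so that their support is $Z'$, without changing $\p$ or violating \eqref{e:kkt}. Uniqueness forces $F=Z'$.

Now $g_+(\vv)$ is an affine function of $(\vv,\norm{\vv}^2)$ and is nonnegative on $V$. So $Z$ lifts to the vertex set of a face of $P$, possibly $P$ itself, which projects bijectively onto $\conv Z$. Hence $F$ also lifts to the vertex set of a face of $P$. The same argument applies to the negative support when it is nonempty. There are thus $\calO(C^{2k})$ patterns in general. For $\lambda\ge\lambda_*$ the negative support is empty and there are $\calO(C^k)$.

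\paragraph{The codes above the threshold.}
Let $\lambda\ge\lambda_*$. By Theorem~\ref{t:size}, the codes are exactly the minimizers of \eqref{e:lcc} over the probability simplex. The KKT system of that problem is \eqref{e:kkt} without the conditions on $g_-$. It says that the support of $\w$ consists of landmarks nearest to $\cc=\uu-\p$. Thus all pairs of a sample and a code are obtained by choosing a point $\cc$, choosing convex weights $\w$ on its nearest landmarks, and setting
\begin{equation}\label{e:mixed}
\uu=\frac{1}{1+\lambda}\Big(\sum_\vv w_\vv\vv+\lambda\cc\Big).
\end{equation}
All codes of $\uu$ share $\cc$, so the code is unique when the landmarks nearest to $\cc$ are affinely independent.

For $F\subseteq V$, let $\Vor F$ be the polyhedron of points for which every element of $F$ is a nearest landmark. By \eqref{e:mixed}, the finitely many closed polyhedra $(\conv F+\lambda\Vor F)/(1+\lambda)$ cover $\bbR^n$. They are the cells of the mixed complex of \citet{Edelsb99a}. Since $\conv F$ and $\Vor F$ lie in orthogonal affine subspaces, $\sum w_\vv\vv$ is an affine function of $\uu$ on each cell, and in general position so is $\w$. This proves the first half of Theorem~\ref{t:jump}.

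Both lower bounds use the following classical fact \citep[see][]{Seidel91a}.

\begin{lemma}\label{l:moment}
Let $B$ be a finite subset of the curve $\bb(s)=(s,s^2,\dots,s^n)$. Every $k$-element subset $G\subseteq B$ is affinely independent and is exactly the set of points of $B$ nearest to some $\z\in\bbR^n$.
\end{lemma}
\begin{proof}
Independence follows from the Vandermonde determinant. Let $G=\{\bb(s_1),\dots,\bb(s_k)\}$ and $\varphi(s)=\norm{\bb(s)}^2$. Let $q$ be the polynomial of degree at most $2k-1\le n$ that matches $\varphi$ and $\varphi'$ at each $s_i$. The remainder formula for Hermite interpolation gives $\varphi(s)-q(s)=\varphi^{(2k)}(\xi)\prod_i(s-s_i)^2/(2k)!$ for some $\xi$, and $\varphi^{(2k)}>0$ everywhere. Write $q(s)=2\z^\top\bb(s)+q(0)$. Then $\norm{\bb(s)-\z}^2$ differs from $\varphi(s)-q(s)$ by a constant, so it is minimal exactly at $s_1,\dots,s_k$.
\end{proof}

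Take $V=B$. For each $G$, the points $\cc$ whose nearest landmarks are exactly $G$ form a nonempty, relatively open subset of the affine subspace equidistant from $G$. As $G$ is affinely independent, this survives small changes of $V$. That subspace is an orthogonal complement of the affine hull of $G$, so \eqref{e:mixed} gives an open set of samples whose unique code has support $G$. We obtain $\binom Ck$ patterns, which proves Theorem~\ref{t:count} for $\lambda\ge\lambda_*$.

\paragraph{The codes below the threshold.}
From now on $0<\lambda<\lambda_*$. With $\gamma=1+1/\sqrt2$, this gives
\begin{equation}\label{e:gamma}
(1-\lambda)\gamma>1.
\end{equation}
We first find $\Omega(C^k)$ codes with different positive supports, in all of which the negative ball has shrunk to the same landmark $\0$. We then replace $\0$ by a tiny copy of the set $B$ of Lemma~\ref{l:moment}, and show that each positive support occurs with each of $\Omega(C^k)$ negative supports. If $g_-(\x)=\norm{\x}^2$, then by \eqref{e:sum} the function $g_+$ is
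\[
f(\uu,\x)=2\norm{\x-\uu}^2-\norm{\x}^2=\norm{\x}^2-4\uu^\top\x+2\norm{\uu}^2.
\]

\begin{defn}
Let $A\subset\bbR^n\setminus\{\0\}$ be finite. A linearly independent set $F\subseteq A$ is \emph{anchored} in $A$ if the system
\begin{equation}\label{e:anchor}
f(\uu,\vv)=0\quad(\vv\in F),\qquad \uu=\sum_{\vv\in F}\omega_\vv\vv
\end{equation}
has a solution $(\uu,\bomega)$ with all $\omega_\vv>0$, with $(1-\lambda)\sum_F\omega_\vv>1$, and with $f(\uu,\vv)>0$ for $\vv\in A\setminus F$. We call such a solution a \emph{witness}.
\end{defn}

Anchored sets remain anchored when $\bbR^n$ is embedded as a linear subspace of a larger space.

\begin{lemma}\label{l:ift}
The Jacobian of \eqref{e:anchor} with respect to $(\uu,\bomega)$ is nonsingular at a witness.
\end{lemma}
\begin{proof}
A vector $(\dot\uu,\dot\bomega)$ in its kernel satisfies $(\uu-\vv)^\top\dot\uu=0$ for $\vv\in F$ and $\dot\uu=\sum\dot\omega_\vv\vv$. Summing the first equations with weights $\omega_\vv$ gives $(\sum\omega_\vv-1)\uu^\top\dot\uu=0$, so $\uu^\top\dot\uu=0$. Hence $\dot\uu$ is orthogonal to $F$ and lies in its span. So $\dot\uu=\0$, and $\dot\bomega=\0$ by linear independence.
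\end{proof}

By the implicit function theorem, if \eqref{e:anchor} is perturbed smoothly by a small parameter, the perturbed system has a solution that tends to the witness. We use this three times, first to insert the cluster.

\begin{lemma}\label{l:cluster}
Let $F$ be anchored in $A$. Let $B\subset\bbR^n$ be finite and nonempty, and let $G$ be the set of points of $B$ nearest to some $\z$. For all small $\epsilon>0$, the landmarks $V=A\cup\epsilon B$ admit a sample with a strict code that is positive exactly on $F$ and negative exactly on $\epsilon G$. Moreover, $g_->0$ on $A$ and $g_+>0$ on $\epsilon B$.
\end{lemma}
\begin{proof}
Let $\rho$ be the distance from $\z$ to $G$ and $\bar\bb$ the mean of $G$. For unknowns $(\uu,\bomega)$, put $t=(1-\lambda)\sum_F\omega_\vv-1$ and consider
\begin{subequations}
\begin{align}
2\norm{\vv-\uu}^2-\norm{\vv-\epsilon\z}^2+\epsilon^2\rho^2&=0\qquad(\vv\in F),\label{e:cl1}\\
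(1-\lambda)\sum_{\vv\in F}\omega_\vv\vv-t\epsilon\bar\bb&=(1-\lambda)\uu+\lambda\epsilon\z.\label{e:cl2}
\end{align}
\end{subequations}
At $\epsilon=0$ this is \eqref{e:anchor}. So for small $\epsilon$ it has a solution tending to a witness $(\uu^0,\bomega^0)$, and this solution has $\omega_\vv>0$ and $t>0$. Give each $\vv\in F$ the coefficient $(1-\lambda)\omega_\vv$ and each point of $\epsilon G$ the coefficient $-t/\abs G$. These sum to $1$, and \eqref{e:cl2} says that $\uu+\p=\epsilon\z$. With $\alpha=\norm{\p}^2-\epsilon^2\rho^2$ we get
\[
g_-(\x)=\norm{\x-\epsilon\z}^2-\epsilon^2\rho^2.
\]
This function is zero on $\epsilon G$ and positive on the rest of $\epsilon B$, and it tends to $\norm{\vv}^2>0$ at $\vv\in A$. By \eqref{e:sum} and \eqref{e:cl1}, $g_+$ is zero on $F$. It tends to $f(\uu^0,\vv)>0$ at $\vv\in A\setminus F$ and to $2\norm{\uu^0}^2>0$ on $\epsilon B$. Thus \eqref{e:kkt} holds with the stated strict inequalities.
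\end{proof}

The main step is to produce many anchored sets. Placing points on arcs with mutually orthogonal tangents is an idea that goes back to Lenz, and \citet{EdelsbPach24a} use it to produce many critical Delaunay simplices. Here it accounts for $k-1$ of the $k$ factors. The remaining factor comes from a planar configuration with geometrically decreasing angles.

\begin{lemma}\label{l:many}
For all integers $k,M\ge1$ there is a set $A\subset\bbR^{2k-1}\setminus\{\0\}$ of $kM$ points with at least $M^k$ anchored subsets of size $k$.
\end{lemma}
\begin{proof}
For $k=1$ take $A=\{6,6^2,\dots,6^M\}$. For $v\in A$ we have
\[
f(\gamma v,x)=(x-v)\big(x-(3+2\sqrt2)v\big),
\]
which is positive on $A\setminus\{v\}$ because $3+2\sqrt2<6$. By \eqref{e:gamma}, $(\gamma v,\gamma)$ is a witness for $\{v\}$.

Let $m=k-1\ge1$. We fix three small positive parameters $\tau$, $\mu$, $\delta$, in this order.

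\emph{Step 1: $M$ anchored pairs in the plane with a common point.} Write $\dd(\theta)=(\cos\theta,\sin\theta)$ and $\e=(1,0)$. For $l=1,\dots,M$ put $\psi_l=\tau^{2l}$, $\phi_l=\tau^{2l+1}$, and
\begin{equation}\label{e:plane}
r_l=2\cos\psi_l+2\sqrt2\cos(\psi_l-\phi_l),\qquad \y_l=\e+r_l\dd(\psi_l),\qquad \uu_l=\e+\dd(\phi_l)/\sqrt2.
\end{equation}
Then $f(\uu_j,\e)=0$ for all $j$, and
\[
f(\uu_j,\y_l)=r_l\big(r_l-2\cos\psi_l-2\sqrt2\cos(\psi_l-\phi_j)\big)=2\sqrt2\,r_l\big(\cos(\psi_l-\phi_l)-\cos(\psi_l-\phi_j)\big).
\]
This vanishes for $j=l$. Let $\tau\le1/2$. If $j>l$ then $\phi_j<\phi_l<\psi_l$, and if $j<l$ then $\phi_j\ge2\psi_l$. In both cases $\psi_l-\phi_l<\abs{\psi_l-\phi_j}<1$, so $f(\uu_j,\y_l)>0$. Write $\uu_l=a_l\e+b_l\y_l$. As $\tau\to0$ we have $r_l\to2+2\sqrt2$, and comparing coordinates gives
\[
0<b_l=\frac{\sin\phi_l}{\sqrt2\,r_l\sin\psi_l}\longrightarrow0,\qquad a_l\longrightarrow\gamma.
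\]
By \eqref{e:gamma} we can fix $\tau$ so that, for every $l$,
\begin{equation}\label{e:open}
\frac1{1-\lambda}<a_l<2,\qquad b_l>0,\qquad f(\uu_l,\y_j)>0\quad(j\ne l).
\end{equation}
In particular, each pair $\{\e,\y_l\}$ is anchored in $\{\e,\y_1,\dots,\y_M\}$.

\emph{Step 2: replacing $\e$ by $m$ points.} Let $\e_1,\dots,\e_m$ be the standard basis of $\bbR^m$. Put $H=\{\h\in\bbR^m:\h^\top\1=0\}$ and $\h_i=\e_i-\1/m\in H$. We work in $\bbR^2\times H\times\bbR^m$, which has dimension $2k-1$, and identify $\bbR^2$ with the first factor. For $\abs s<\mu$ define the arcs
\begin{equation}\label{e:arcs}
\x_i(s)=\big(\e,\ \sqrt{\mu^2-s^2}\,\h_i,\ s\e_i\big),\qquad\text{so that}\quad \norm{\x_i(s)}^2=1+\mu^2\Big(1-\frac1m\Big)+\frac{s^2}m.
\end{equation}
By Lemma~\ref{l:ift}, for small $\mu$ we can move $(\uu_l,a_l,b_l)$ slightly, keeping the notation and keeping \eqref{e:open}, so that
\[
f(\uu_l,\e)+\mu^2(1-1/m)=0,\qquad f(\uu_l,\y_l)=0,\qquad \uu_l=a_l\e+b_l\y_l.
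\]
Fix such a $\mu$. The first equation says that $f(\uu_l,\x_i(0))=0$ for all $i$. Since $\sum_i\h_i=\0$, the third says that $\uu_l=\sum_i(a_l/m)\x_i(0)+b_l\y_l$. The set $F_l=\{\x_1(0),\dots,\x_m(0),\y_l\}$ is linearly independent, because the $\h_i$ are affinely independent and only $\y_l$ has a nonzero second coordinate. So $F_l$ is anchored in $\{\x_1(0),\dots,\x_m(0),\y_1,\dots,\y_M\}$.

\emph{Step 3: placing $M$ points on each arc.} Put $S=\{8\delta,8^2\delta,\dots,8^M\delta\}$ and
\begin{equation}\label{e:A}
A=\{\x_i(s):1\le i\le m,\ s\in S\}\cup\{\y_1,\dots,\y_M\}.
\end{equation}
We claim that for small $\delta$ all $M^k$ sets $F=\{\x_1(s_1),\dots,\x_m(s_m),\y_l\}$ with $s_i\in S$ are anchored in $A$.

Fix $l$ and the ratios $s_i/\delta$, and let $\delta\to0$. Then $F$ is a smooth perturbation of $F_l$, so it is linearly independent. By Lemma~\ref{l:ift}, the system \eqref{e:anchor} for $F$ has a solution in which $\uu\to\uu_l$, the coefficient $\omega_i$ of $\x_i(s_i)$ tends to $a_l/m$, and the coefficient of $\y_l$ tends to $b_l$. By \eqref{e:open}, the inequalities required of the coefficients hold for small $\delta$, and so does $f(\uu,\y_j)>0$ for $j\neq l$.

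It remains to check the points $\x_i(s)$ with $s\in S\setminus\{s_i\}$. The third component of $\uu$ is $\sum_i\omega_is_i\e_i$, and its component $\uu_H$ in $H$ tends to $\0$. Subtracting $f(\uu,\x_i(s_i))=0$ and using \eqref{e:arcs}, we get
\begin{align*}
f(\uu,\x_i(s))&=\frac{s^2-s_i^2}m-4\omega_is_i(s-s_i)-4\Big(\sqrt{\mu^2-s^2}-\sqrt{\mu^2-s_i^2}\Big)\uu_H^\top\h_i\\
&=\frac1m(s-s_i)(s+s_i-4a_ls_i)+o(\delta^2).
\end{align*}
Recall that $1<a_l<2$. If $s<s_i$, both factors are negative. If $s>s_i$, then $s\ge8s_i$ and both are positive. In either case the leading term is a positive constant times $\delta^2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:count} for $\lambda<\lambda_*$]
Only the lower bound remains, and we may assume $C\ge2k$. Put $M=\lfloor C/(2k)\rfloor$ and take $A\subset\bbR^{2k-1}\subseteq\bbR^n$ from Lemma~\ref{l:many}. Take $B$ from Lemma~\ref{l:moment}, with $C-kM\ge C/2$ points. Consider all pairs of an anchored $k$-element set $F\subseteq A$ and a $k$-element set $G\subseteq B$.

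The span of $F$ has dimension $k$, and the span of the differences of points of $G$ has dimension $k-1$. Since $2k-1\le n$, after a generic rotation of $B$ these two subspaces meet only in $\0$, for every pair. Fix $\bb_0\in G$. The vectors $\vv-\epsilon\bb_0$ $(\vv\in F)$ and $\bb-\bb_0$ $(\bb\in G\setminus\{\bb_0\})$ are then linearly independent at $\epsilon=0$, and hence for small $\epsilon$. So $F\cup\epsilon G$ is affinely independent for small $\epsilon>0$.

Choose $\epsilon$ small enough for all pairs, and let $V=A\cup\epsilon B$. By Lemmas~\ref{l:cluster} and~\ref{l:stable}, every pair gives a pattern that is positive on $F$ and negative on $\epsilon G$, and that persists under small changes of $\uu$ and $V$. The number of pairs is at least
\[
\Big\lfloor\frac C{2k}\Big\rfloor^{k}\binom{\lceil C/2\rceil}{k}=\Omega(C^{2k}).\qedhere
\]
\end{proof}

\paragraph{The jumps.}
Lemma~\ref{l:cluster} also produces codes with $n+2$ nonzero coefficients, and these force a discontinuity.

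\begin{proof}[Proof of Theorem~\ref{t:jump} for $\lambda<\lambda_*$]
Take $A$ from Lemma~\ref{l:many} with $k=1$ and $M=C-n-1$, placed on a coordinate axis of $\bbR^n$, and let $\ba\in A$. Apply Lemma~\ref{l:cluster} with $F=\{\ba\}$, with $G=B$ the vertex set of an $n$-simplex, and with $\z$ its circumcenter. We obtain landmarks $V^0$, a sample $\uu^0$, and a code $\w^0$ with support $T=\{\ba\}\cup\epsilon B$. Its signs are $\sigma_\ba=1$ and $\sigma_\vv=-1$ on $\epsilon B$. Note that $\uu^0\ne\ba$, by \eqref{e:sum} and $g_-(\ba)>0$.

For $V$ near $V^0$ we keep the labels of the landmarks. Call $\w$ \emph{admissible} if it vanishes off $T$ and $\sigma_\vv w_\vv\ge0$ on $T$. Let $\bfeta$ be the unique vector supported in $T$ with $\sum\eta_\vv=0$, $\sum\eta_\vv\vv=\0$ and $\eta_\ba=1$. It depends continuously on $V$. Along a segment of admissible vectors in the direction $\bfeta$, the objective has slope $\lambda D$, where
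\[
D(\uu,V)=\sum_{T}\sigma_\vv\eta_\vv\norm{\uu-\vv}^2=2\norm{\uu-\ba}^2-\sum_T\eta_\vv\norm{\vv}^2.
\]
All codes at $(\uu^0,V^0)$ share $(\p,\alpha)$. By the strict inequalities in Lemma~\ref{l:cluster}, they are exactly the admissible vectors of the form $\w^0+\theta\bfeta$. By Theorem~\ref{t:size} these form a bounded segment $I$, given by $\theta_-\le\theta\le\theta_+$, where $\theta_-<0<\theta_+$. In particular $D(\uu^0,V^0)=0$.

Let $(\uu^i,V^i)\to(\uu^0,V^0)$, and let $\w^i$ be corresponding codes. They are bounded by Theorem~\ref{t:size}, and their limit points are codes, so they lie in $I$. By \eqref{e:alpha}, the pairs $(\p,\alpha)$ converge as well, and so $\w^i$ is admissible for large $i$.

Suppose that $D(\uu^i,V^i)>0$ for all $i$. Optimality then forbids an admissible move from $\w^i$ in the direction $-\bfeta^i$, so some $\vv\in T$ has $w^i_\vv=0$ and $\sigma_\vv\eta^i_\vv>0$. Hence every limit point $\w^0+\theta\bfeta$ has a zero coordinate $\vv\in T$ with $\sigma_\vv\eta_\vv\ge0$. As $\sigma_\vv w^0_\vv>0$, this forces $\sigma_\vv\eta_\vv>0$ and $\theta=\theta_-$. Thus $\w^i$ tends to one end of $I$. In the same way, if $D(\uu^i,V^i)<0$ for all $i$, it tends to the other end.

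It follows that in some neighborhood of $(\uu^0,V^0)$, any code with $D>0$ differs from any code with $D<0$ by at least half the length of $I$. Take a short segment of samples centered at $\uu^0$ in the direction $\uu^0-\ba$. Along it, $D(\cdot,V^0)$ has positive derivative and changes sign, and the same holds for all $V$ near $V^0$. For each such $V$, every choice of codes is discontinuous at the zero of $D$ on this segment.
\end{proof}

Algorithm~\ref{alg:build} collects the construction behind Theorem~\ref{t:count}. It uses widely separated length scales, and we make no claim about the number of patterns for evenly spaced or random landmarks.

\begin{algorithm}[h]
  \caption{Landmarks with $\Omega(C^{2\lceil n/2\rceil})$ patterns.}
  \label{alg:build}\small
  \renewcommand{\algorithmicrequire}{\textbf{Input:}}
  \renewcommand{\algorithmicensure}{\textbf{Output:}}
  \begin{algorithmic}
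    \REQUIRE $n\ge1$, $C\ge n+1$ and $0<\lambda<\sqrt2-1$.
    \STATE $k\leftarrow\lceil n/2\rceil$,\ \ $M\leftarrow\lfloor C/(2k)\rfloor$
    \IF{$k=1$}
    \STATE $A\leftarrow\{6,6^2,\dots,6^M\}$ on the first coordinate axis
    \ELSE
    \STATE Choose a small $\tau$ and form $\y_1,\dots,\y_M$ by \eqref{e:plane}.
    \STATE Choose a small $\mu$, then a small $\delta$, and form $A$ by \eqref{e:arcs} and \eqref{e:A}.
    \ENDIF
    \STATE $B\leftarrow$ a generic rotation of $\{(s,s^2,\dots,s^n):s=1,\dots,C-kM\}$
    \STATE Choose a small $\epsilon$. \hfill\textsf{\% $A$ carries the positive coefficients and $\epsilon B$ the negative ones.}
    \ENSURE $V=A\cup\epsilon B$.
  \end{algorithmic}
\end{algorithm}

\end{document}
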